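\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\te}{\theta}
\newcommand{\ust}{^{\star}}
\newcommand{\eps}{\epsilon}

\title{Clipping Replaces Probing: Logarithmic Regret for Adaptive Control of Stable ARX Systems with Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every actuator has a limit. We study adaptive minimum variance and linear-quadratic control of a stable multivariable ARX system whose inputs must stay in a fixed convex body. Regret is measured against the best controller, linear or not, that knows the system and obeys the same limit. The noise is i.i.d., sub-Gaussian and of full support, and its law is unknown. The plant lies in a known compact set whose members satisfy two rank conditions, which are generic when there are no more inputs than outputs. It need not be minimum phase. We show that certainty equivalence based on the constrained Bellman equation has expected regret at most $C\log T$, with no probing of any kind. Thus the $\sqrt T$ barrier of adaptive linear-quadratic control disappears for these plants under any fixed actuator limit, although $C$ must in general grow rapidly with the limit. For Gaussian noise of known variance and a polytope of inputs, we prove a logarithm law for almost every plant, and show that no algorithm improves its constant on a set of plants of positive measure.
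\end{abstract}

\section{Introduction}
An adaptive controller learns from data that it generates itself. Under a fixed linear feedback the input is a linear function of the other regressors, so these data do not determine the plant. The usual remedy is to add a probing signal and pay for it in regret.

Consider an autoregressive system with exogenous inputs (ARX system),
\begin{equation}\label{arx}
y_t=A_1y_{t-1}+\dots+A_py_{t-p}+B_1u_{t-1}+\dots+B_qu_{t-q}+w_t ,
\end{equation}
with output $y_t\in\bR^n$, input $u_t\in\bR^m$ and noise $w_t$. For a known scalar minimum phase plant, the minimum variance (MV) controller achieves $y_t=w_t$. The self-tuning regulator \cite{AW} applies it with estimated coefficients, following the certainty equivalence (CE) principle. Lai and Wei \cite{LW} added occasional probing and obtained the asymptotically optimal regret $\sigma^2(p+q-1)\log T$. This good behavior is special to the MV problem \cite{LKS}. Once the input is penalized, the optimal regret is in general of order $\sqrt T$ \cite{SF}.

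Singh, Mete, Kar and Kumar \cite{SMKK} gave finite-time bounds for the scalar MV problem. Their algorithm, PIECE, probes in order to learn and clips its inputs in order to limit transients. When the noise is unbounded, their clipping level grows with the horizon, so that it is eventually inactive with high probability.

The limit of a valve or a motor does not grow with the horizon. With a fixed limit the benchmark $y_t=w_t$ is out of reach. The best controller is nonlinear and in general depends on the law of the noise. The clipped MV rule can have linear regret against it even when the plant is known (Example I). We ask how quickly this best controller can be learned.

\subsection{Our contributions}
We show that the limit itself does the work of probing. We analyze the plain CE rule for the constrained problem, which we call SLICE. Under the assumptions of Section~\ref{sec:model} (a stable plant in a known compact set, two rank conditions, and i.i.d.\ sub-Gaussian noise of full support) we prove the following.
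\begin{enumerate}
\item The expected regret of SLICE against the optimal constrained controller is at most $C\log T$ for all $T\ge2$ (Theorem~\ref{th:regret}). Both the coefficients and the noise law are unknown. Unstable zeros, unknown delays and input penalties are allowed.
\item The whole parameter is identified in closed loop, with mean squared error $O(1/t)$ (Theorem~\ref{th:est}).
\item For known Gaussian noise and a polytope of inputs, the regret is $(\kappa(\te)+o(1))\log T$ at almost every plant $\te$. No algorithm has a smaller constant on a set of positive measure (Theorem~\ref{th:law}). This is a counterpart of the Lai--Wei law for limited actuators.
\end{enumerate}

Two facts drive the first result. Large noise values push a CE controller to the boundary of the input set, and a bounded input cannot then be a linear function of unbounded outputs. So every CE controller excites every plant in the class, however wrong its model is. Also, the loss caused by a model error is quadratic in that error, although the optimal controller has no closed form and need not be differentiable.

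The results have limits. We assume that the Bellman equation of the estimated model is solved exactly, and we do not bound the cost of solving it. The constant $C$ is large when the limit is rarely reached, and Example IV shows that this cannot be avoided. Our benchmark obeys the limit, so our bounds do not concern the unconstrained benchmark of \cite{SMKK}.

\subsection{Related Work}
Earlier results fall into three groups.

(i) \emph{Unconstrained MV control.} Logarithm laws for minimum phase plants appear in \cite{LW,Guo}. Liu \cite{Liu1} recently proved one for the unmodified regulator with unknown gain. In pure regulation its squared parameter error has the sharp almost sure rate $\log\log\log t/\log t$.

(ii) \emph{Unconstrained linear-quadratic control.} The CE loss is quadratic in the model error \cite{MTR}, but the minimax regret is of order $\sqrt T$ \cite{SF}. Logarithmic or polylogarithmic regret is known when part of the model is given \cite{CCK,JP}, or under an identifiability condition on the optimal linear feedback \cite{Liu2,VZL}. Wang et al.\ \cite{WLZM} obtain logarithmic regret for smooth nonlinear problems, assuming that the optimal policy is persistently exciting. Here excitation is proved, and the policies are not smooth.

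(iii) \emph{Constrained control.} Stability bounds for adaptive control with bounded inputs and unbounded noise are given in \cite{SZNP,LSNP}, using injected excitation. Li et al.\ \cite{LDSL} obtain regret $\tilde O(T^{2/3})$ against safe linear policies. The closest idea is that of Schiffer and Janson \cite{SJ}. For scalar systems with state constraints, they show that enforcing the constraint gives free exploration, and they obtain regret $\tilde O(\sqrt T)$ against classes of nonlinear policies. We know of no earlier logarithmic bound against the optimal input-constrained controller.

That nonlinear feedback can restore identifiability is classical \cite{GLS}. The exponential weights in Lemma~\ref{lem:compare} are the device of Combes and Thomas \cite{CT}. The passage from a local to an almost-everywhere lower bound follows Le Cam's treatment of superefficiency; see \cite[Ch.~8]{vdV}.

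\subsection{Organization of the Paper}
Section~\ref{sec:model} gives the model and Section~\ref{sec:algo} the algorithm. Section~\ref{sec:main} states the results and outlines their proofs. Section~\ref{sec:ex} contains examples and Section~\ref{sec:conc} open questions. Complete proofs are in the appendices.

\subsection{Notation}
A prime denotes transposition and a star the conjugate transpose. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $|x|_S^2=x'Sx$. Positive constants $C,c$ may change from line to line. They may depend on the data $\Theta,U,R,\sigma,P\ust$ introduced below and on the order of a moment, but not on time. Outside Appendix~\ref{app:gauss} and the examples, they do not depend on which member of $\Theta$ is the true plant.

\section{System Model}\label{sec:model}
Write \eqref{arx} as $y_{t+1}=\te\phi_t+w_{t+1}$, where
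\[
\te=[A_1,\dots,A_p,B_1,\dots,B_q],\qquad \phi_t=(y_t',\dots,y_{t-p+1}',u_t',\dots,u_{t-q+1}')'.
\]
Inputs must lie in a known compact convex set $U\subset\bR^m$ with $0$ in its interior, such as $[-B_u,B_u]^m$. The state $x_t$ is $\phi_t$ with $u_t$ deleted. It lies in $\mathcal X=\bR^{np}\times U^{q-1}$, starts at $x_0=0$, and obeys
\[
x_{t+1}=F_\te x_t+G_\te u_t+Dw_{t+1},\qquad y_t=D'x_t,\qquad D=[I_n,0,\dots,0]'.
\]
The stage cost is $\cC(x,u)=|D'x|^2+u'Ru$ with a known $R\succeq0$. The MV problem is the case $R=0$.

Let $A(z)=I-\sum_iA_iz^i$ and $B(z)=\sum_jB_jz^j$. For a stable plant let $\Pi_\te$ solve $\Pi=DD'+F_\te'\Pi F_\te$. Let $L_0,\dots,L_{p-1}$ be the blocks of $G_\te'\Pi_\te F_\te$ that multiply $y_t,\dots,y_{t-p+1}$, and put $L_\te(z)=\sum_iL_iz^i$.

\begin{assumption}\label{as:plant}
The true parameter $\te\ust$ lies in a known compact set $\Theta$, and every $\te\in\Theta$ satisfies:
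\textup{(i)} $\det A(z)\ne0$ for $|z|\le1$;
\textup{(ii)} $R+B(z)^*B(z)\succ0$ for $|z|=1$;
\textup{(iii)} $L_\te(z)$ has rank $m$ for some $z$.
\end{assumption}

Stability and a known compact set are also assumed in \cite{SMKK}. Condition (ii) is automatic if $R\succ0$. If $R=0$, it excludes zeros on the unit circle.

Condition (iii) says that feedback is useful. If $y^0$ is the uncontrolled output, the term of the long-run cost that is linear in the input is the average of $2\bE\,u_t'\sum_iL_iy^0_{t-i}$. Hence for a single input, (iii) fails exactly when $u\equiv0$ is optimal. Among the scalar minimum phase plants of \cite{SMKK}, this happens only if $A_1=\dots=A_p=0$. When $m\le n$, the stable plants that violate (ii) or (iii) lie in a proper algebraic set; consider $A(z)=(1-z/2)I$ and $B(z)=z[I_m,0]'$.

\begin{assumption}\label{as:noise}
The $w_t$ are i.i.d.\ with a law $P\ust$ that gives positive mass to every open ball. For a known $\sigma$, $\bE e^{a'w_t}\le e^{\sigma^2|a|^2/2}$ for all $a\in\bR^n$.
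\end{assumption}
In particular $\bE w_t=0$ and $\bE|w_t|^2\le n\sigma^2$.

\subsection*{Regret of an adaptive controller with bounded inputs}
An algorithm chooses $u_t\in U$ measurably from $y_1,\dots,y_t$ and, if it wishes, an independent random seed. Its regret is
\[
\cR_T(\te\ust)=\bE\sum_{t<T}\cC(x_t,u_t)-\inf\bE\sum_{t<T}\cC(x_t,u_t).
\]
The infimum is over all algorithms with inputs in $U$, including those that know $\te\ust$, $P\ust$ and $T$.

\section{SLICE: An adaptive control algorithm without probing}\label{sec:algo}

\textbf{\emph{Control law:}} A \emph{model} is a pair $M=(\te,P)$, where $\te\in\Theta$ and $P$ is any law on $\bR^n$ with $\int|w|^2dP\le4n\sigma^2$. Its Bellman equation is
\begin{equation}\label{bellman}
J_M+W_M(x)=\min_{u\in U}Q_M(x,u),\qquad
Q_M(x,u)=\cC(x,u)+\int W_M(F_\te x+G_\te u+Dw)\,P(dw).
\end{equation}
Appendix~\ref{app:regret} shows that there is exactly one solution with $W_M(0)=0$ and $\nabla W_M$ Lipschitz, and that the minimizer $\pi_M(x)$ is unique. The excess cost of an input is
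\[
\Gamma_M(x,u)=Q_M(x,u)-Q_M(x,\pi_M(x))\ge0 .
\]

\textbf{\emph{Estimates:}} Let $V_t=\sum_{s<t}\phi_s\phi_s'$. The least squares estimate is $\te^{LS}_t=(\sum_{s<t}y_{s+1}\phi_s')V_t^{+}$, where $V_t^+$ is the pseudoinverse. Let $\te_t$ be a point of $\Theta$ nearest to $\te_t^{LS}$, chosen measurably. Let $P_t$ be the empirical law of the residuals $y_{s+1}-\te_t\phi_s$, $s<t$. If its second moment exceeds $4n\sigma^2$, replace it by the point mass at $0$. If the noise law is known, take $P_t=P\ust$ instead. Put $M_t=(\te_t,P_t)$, with $M_0$ arbitrary.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1} Saturation-Limited Inputs in Certainty Equivalence (SLICE)\\[2pt]
\textbf{Input} $\Theta$, $U$, $R$, $\sigma$.\\
\textbf{for} episodes $k=0,1,2,\dots$ \textbf{do}\\
\hspace*{1.5em}At time $k^2$, form $M=M_{k^2}$ and solve \eqref{bellman}.\\
\hspace*{1.5em}Apply $u_t=\pi_M(x_t)$ for $k^2\le t<(k+1)^2$.
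}}
\end{center}
The algorithm is deterministic, has no warm-up phase, and does not use the horizon.

\section{Regret Analysis}\label{sec:main}
\subsection{Sub-Gaussian Noise}

\begin{theorem}\label{th:regret}
Under Assumptions \ref{as:plant} and \ref{as:noise} there is a constant $C=C(\Theta,U,R,\sigma,P\ust)$ such that SLICE satisfies
\[
\cR_T(\te\ust)\le C\log T\qquad\text{for all }T\ge2\text{ and all }\te\ust\in\Theta .
\]
\end{theorem}
\begin{proof}[Outline of Proof]
Up to a constant, the regret is the expected sum of the excess costs for the true model. To compare two models, we drive their optimal closed loops with the same noise and subtract the optimality conditions. The input difference then satisfies an inequality governed by a Toeplitz operator, which is positive by condition (ii). Positivity survives slowly decaying exponential weights. It follows that $\sqrt{\Gamma_M}$ is Lipschitz in the model. The model error is of order $t^{-1/2}$, so step $t$ costs $O(1/t)$.
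\end{proof}

\begin{theorem}\label{th:est}
Under Assumptions \ref{as:plant} and \ref{as:noise}, SLICE satisfies, for all $t\ge1$ and $k\ge2$,
\[
\bP\big(\lambda_{\min}(V_t)<ct\big)\le Ce^{-ct},\qquad \bE|\te_t-\te\ust|^k\le C_k\,t^{-k/2}.
\]
\end{theorem}
\begin{proof}[Outline of Proof]
Inputs are bounded and outputs are not, so a linear relation among the entries of $\phi_t$ cannot involve outputs. At large states, $\pi_M(x_t)$ nearly minimizes $u'\sum_iL_iy_{t-i}$ over $U$. By condition (iii), the noise can therefore push $q$ consecutive inputs in any prescribed directions. This rules out relations among the inputs as well.
\end{proof}

\subsection{Gaussian Noise}
Now let $P\ust=N(0,\sigma^2I)$ be known, and index models by $\te$ alone.

\begin{theorem}\label{th:law}
Let Assumption~\ref{as:plant} hold, let $P\ust=N(0,\sigma^2I)$ be known, and let $U$ be a polytope. For each $\te\in\Theta$ the optimal closed loop has a unique invariant law $\nu_\te$, under which $\Sigma_\te=\bE\phi_t\phi_t'\succ0$. For almost every $\te$ in the interior of $\Theta$ there is a quadratic form $\cH_\te\ge0$ such that
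\begin{equation}\label{Hdef}
\int\Gamma_{\te+h}(x,\pi_\te(x))\,\nu_\te(dx)=\cH_\te(h)+o(|h|^2).
\end{equation}
Put $\kappa(\te)=\bE\,\cH_\te(Z)$, where the $n$ rows of $Z$ are independent $N(0,\sigma^2\Sigma_\te^{-1})$ vectors. Then:
\begin{enumerate}
\item[(a)] SLICE satisfies $\lim_{T}\cR_T(\te)/\log T=\kappa(\te)$ for almost every interior $\te$.
\item[(b)] Every algorithm satisfies $\limsup_{T}\cR_T(\te)/\log T\ge\kappa(\te)$ for almost every interior $\te$.
\end{enumerate}
\end{theorem}
\begin{proof}[Outline of Proof]
We avoid differentiating $\pi_\te$. The optimal average cost is semiconcave in $\te$, so it has a second-order expansion almost everywhere. Saturation at a vertex of $U$ makes the optimal closed loop geometrically ergodic. Together these facts show that, along any nearly optimal trajectory, the time average of $\Gamma_{\te+h}$ is $\cH_\te(h)$ plus an affine function of $h$, up to a small error. Adaptive control thus reduces locally to estimating a Gaussian mean under the loss $\cH_\te$.
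\end{proof}

An exceptional set is needed in (b), since the fixed controller $\pi_\te$ has bounded regret at $\te$. Part (b) covers randomized algorithms, so probing cannot improve even the constant. We verify $\kappa>0$ in Examples II and III, but do not prove it in general.

\section{Examples}\label{sec:ex}
The examples are analytical. The noise is standard Gaussian and $U=[-B_u,B_u]^m$. They use Lemma~\ref{lem:opt}.

\medskip\noindent\textsc{Example I: clipping the MV rule is not enough.}
Let $y_{t+1}=a_1y_t+a_2y_{t-1}+u_t+w_{t+1}$ be stable, with $a_1a_2\ne0$ and $R=0$. Here $\Pi_{12}=\Pi_{11}a_1a_2/(1-a_2)$, so
\[
(L_0,L_1)=\Pi_{11}\big(a_1/(1-a_2),\,a_2\big).
\]
When $|L_0y_t+L_1y_{t-1}|$ is large, the optimal input is $-B_u\operatorname{sign}(L_0y_t+L_1y_{t-1})$. The clipped MV rule follows the sign of $a_1y_t+a_2y_{t-1}$ instead. The two linear forms are not proportional, so the rules choose opposite limits on a set of states containing arbitrarily large balls. By Lemma~\ref{lem:steer}, the state is in this set with probability at least $c$ at each time $t\ge2$. The clipped MV rule therefore has linear regret.

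\medskip\noindent\textsc{Example II: an unknown zero.}
Let $y_{t+1}=ay_t+b_1u_t+b_2u_{t-1}+w_{t+1}$ and $R=0$. Then $L_0=a(b_1+ab_2)/(1-a^2)$. Conditions (i)--(iii) read $0<|a|<1$, $|b_1|\ne|b_2|$ and $b_1+ab_2\ne0$. One set $\Theta$ may contain minimum phase plants, non-minimum phase plants, and plants with $b_1=0$.

In the first-order model $p=q=1$, the function $W_\te$ is even and convex, so $\pi_\te(y)$ is $-ay/b_1$ clipped to $U$. Since $\Gamma_{\te+h}(y,\pi_\te(y))\ge c|\pi_{\te+h}(y)-\pi_\te(y)|^2$, we get $\kappa>0$ wherever it is defined.

\medskip\noindent\textsc{Example III: the linear-quadratic regulator.}
For $p=q=1$ the plant is $x_{t+1}=A_1x_t+B_1u_t+w_{t+1}$, and $L_0=B_1'\Pi A_1$. Conditions (i)--(iii) hold for every $R\succeq0$ if $A_1$ is stable and invertible and $B_1$ has full column rank.

If $n\ge2$, then $\kappa>0$ wherever it is defined. To see this, let $O_\eps=e^{\eps\Omega}$ with $\Omega$ skew-symmetric. The plant $(O_\eps A_1O_\eps',O_\eps B_1)$ has optimal controller $\pi_\te\circ O_\eps'$. The law $\nu_\te$ has a positive continuous density. So $\cH_\te=0$ would give $\pi_\te\circ O_\eps'-\pi_\te=o(\eps)$ in $L^2(dx)$ on each ball centered at $0$. Composing small rotations, $\pi_\te$ would be rotation invariant, hence even. But if $L_0\xi\ne0$, then $(L_0\xi)'\pi_\te(s\xi)<0<(L_0\xi)'\pi_\te(-s\xi)$ for large $s$.

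\medskip\noindent\textsc{Example IV: a large limit forces a large constant.}
Take $n=m=p=q=1$ and $R=1$, and let $\Theta$ be a small disc around $(1/2,1)$. Let $J^\infty_\te$ be the optimal average cost without a limit. By \cite[Theorem 1]{SF}, for all large $T$, every algorithm has expected cost at least $TJ_\te^\infty+c\sqrt T$ at some $\te\in\Theta$.

A controller that knows $\te$ can compute the unconstrained optimal input sequence from the noise and apply its clipped version. That sequence is Gaussian with bounded variance, so the cost is at most $TJ_\te^\infty+CTe^{-cB_u^2}$. Here $c$ and $C$ do not depend on $B_u$. Taking $T=\lceil e^{cB_u^2}\rceil$ shows that, for any algorithm and all large $B_u$, the constant in a bound like Theorem~\ref{th:regret} is at least $e^{cB_u^2/3}$. This is how our results fit with the $\sqrt T$ lower bound.

\section{Conclusion}\label{sec:conc}
Under Assumptions \ref{as:plant} and \ref{as:noise}, a fixed actuator limit removes the conflict between identification and control. Certainty equivalence then has logarithmic regret without probing. For known Gaussian noise and a polytope of inputs, its constant is optimal at almost every plant.

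Three questions remain open. The first concerns plants with integrators, where the bounds used here fail. The second concerns bounded noise, under which a wrong model may never reach the limit. The third is whether a controller of polynomial complexity can attain the same regret.

\begin{thebibliography}{99}\small
\bibitem{AW} K.~J. \AA str\"om and B.~Wittenmark. On self tuning regulators. \emph{Automatica} 9:185--199, 1973.
\bibitem{LW} T.~L. Lai and C.~Z. Wei. Asymptotically efficient self-tuning regulators. \emph{SIAM J. Control Optim.} 25:466--481, 1987.
\bibitem{LKS} W.~Lin, P.~R. Kumar and T.~I. Seidman. Will the self-tuning approach work for general cost criteria? \emph{Systems Control Lett.} 6:77--85, 1985.
\bibitem{SF} M.~Simchowitz and D.~J. Foster. Naive exploration is optimal for online LQR. \emph{ICML}, 2020.
\bibitem{SMKK} R.~Singh, A.~Mete, A.~Kar and P.~R. Kumar. Finite time regret bounds for minimum variance control of autoregressive systems with exogenous inputs. arXiv:2305.16974, 2023.
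\bibitem{Guo} L.~Guo. Convergence and logarithm laws of self-tuning regulators. \emph{Automatica} 31:435--450, 1995.
\bibitem{Liu1} Z.~Liu. Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831, 2026.
\bibitem{MTR} H.~Mania, S.~Tu and B.~Recht. Certainty equivalence is efficient for linear quadratic control. \emph{NeurIPS}, 2019.
\bibitem{CCK} A.~Cassel, A.~Cohen and T.~Koren. Logarithmic regret for learning linear quadratic regulators efficiently. \emph{ICML}, 2020.
\bibitem{JP} Y.~Jedra and A.~Proutiere. Minimal expected regret in linear quadratic control. \emph{AISTATS}, 2022.
\bibitem{Liu2} Z.~Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
\bibitem{VZL} L.~Vignola, M.~Zeilinger and B.~D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.
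\bibitem{WLZM} J.~Wang, B.~D. Lee, I.~Ziemann and N.~Matni. Logarithmic regret for nonlinear control. arXiv:2501.10261, 2025.
\bibitem{SZNP} S.~Siriya, J.~Zhu, D.~Ne\v si\'c and Y.~Pu. Stability bounds for learning-based adaptive control of discrete-time multi-dimensional stochastic linear systems with input constraints. arXiv:2304.00569, 2023.
\bibitem{LSNP} C.~Lei, S.~Siriya, D.~Ne\v si\'c and Y.~Pu. Non-asymptotic bounds of learning-based linear MPC with input constraints and unbounded stochastic noise. arXiv:2607.13513, 2026.
\bibitem{LDSL} Y.~Li, S.~Das, J.~Shamma and N.~Li. Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. arXiv:2111.00411, 2021.
\bibitem{SJ} B.~Schiffer and L.~Janson. Foundations of safe online reinforcement learning in the linear quadratic regulator: generalized baselines. arXiv:2410.21081, 2024.
\bibitem{GLS} I.~Gustavsson, L.~Ljung and T.~S\"oderstr\"om. Identification of processes in closed loop: identifiability and accuracy aspects. \emph{Automatica} 13:59--75, 1977.
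\bibitem{CT} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34:251--270, 1973.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{CS} P.~Cannarsa and C.~Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{HH} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{HM} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117, 2011.
\end{thebibliography}

\appendix
\section{Organization of the Appendix}
Appendix~\ref{app:regret} constructs the optimal controller and proves Theorem~\ref{th:regret}. Its last step uses the estimation bounds of Appendix~\ref{app:est}. These rest on the excitation bound of Appendix~\ref{app:lmin}, which needs only Lemma~\ref{lem:opt}. Appendix~\ref{app:gauss} proves Theorem~\ref{th:law}. The standard results (F1)--(F6) are stated in Appendix~\ref{app:useful}.

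\section{Regret Analysis (Proofs)}\label{app:regret}
We drop subscripts when the model is clear. Let $\cG(z)=A(z)^{-1}B(z)=\sum_{j\ge1}\cG_jz^j$, so that $\cG_j=D'F^{j-1}G$, and set $\cG_j=0$ for $j\le0$. By compactness there are $\rho\in(0,1)$ and $c_0>0$ such that, on $\Theta$,
\begin{equation}\label{unif}
\|F^j\|\le C\rho^j,\qquad R+\cG(z)^*\cG(z)\succeq c_0I\quad(|z|=1).
\end{equation}
For any inputs in $U$,
\begin{equation}\label{state}
|x_t|\le C\Big(1+\rho^t|x_0|+\sum_{s=1}^t\rho^{t-s}|w_s|\Big).
\end{equation}
So under every algorithm, each moment of $x_t$ and $\phi_t$ is bounded in $t$. The constants in the next two lemmas are uniform over all models, and $x$ ranges over the whole Euclidean space unless stated otherwise.

\subsection{The optimal controller}
\begin{lemma}\label{lem:opt}
For every model, \eqref{bellman} has a continuously differentiable solution with $W(0)=0$ such that:
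\begin{enumerate}
\item[(a)] $\nabla W$ is $C$-Lipschitz and $|\nabla W(x)-2\Pi x|\le C$.
\item[(b)] The minimizer $\pi(x)$ is unique and continuous, and for $u\in U$,
\begin{equation}\label{vi}
\nabla_uQ(x,\pi(x))'(u-\pi(x))\ge0,\qquad \Gamma(x,u)\ge c_0|u-\pi(x)|^2 .
\end{equation}
\item[(c)] $\big|\nabla_uQ(x_t,u)-2\sum_{i<p}L_iy_{t-i}\big|\le C$ for every state $x_t\in\mathcal X$ and $u\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $|x|^2_{\Pi_0}$ be the infimum of $\sum_{t\ge0}\cC(x_t,u_t)$ for the noise-free plant started at $x$, over all square-summable inputs with no limit. Zero input gives $0\preceq\Pi_0\preceq\Pi$. The quadratic form
\begin{equation}\label{form}
\cC(x,u)+|Fx+Gu|^2_{\Pi_0}-|x|^2_{\Pi_0}
\end{equation}
is nonnegative, hence jointly convex. At $x=0$ it is the least total cost when the first input is $u$. By Parseval's identity and \eqref{unif}, it follows that $R+G'\Pi_0G\succeq c_0I$.

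The norm $|x|_*=\sup_j\rho^{-j}|F^jx|$ satisfies $|x|\le|x|_*\le C|x|$ and $|Fx|_*\le\rho|x|_*$. Let $\mathcal W$ be the set of functions $W$ such that $W(0)=0$, $W-|\cdot|^2_{\Pi_0}$ is convex, and $W-|\cdot|^2_\Pi$ is concave and $K$-Lipschitz for $|\cdot|_*$. This set contains $|\cdot|_\Pi^2$ and is convex. By the Arzel\`a--Ascoli theorem it is compact for locally uniform convergence.

Given $W\in\mathcal W$, define $Q$ as in \eqref{bellman} and let $\mathcal TW=\min_{u\in U}Q$. By \eqref{form}, $Q(x,u)-|x|^2_{\Pi_0}$ is jointly convex, so $\mathcal TW-|\cdot|^2_{\Pi_0}$ is convex. Next let $\bar w$ be the mean of $P$. Since $\Pi=DD'+F'\Pi F$, the function $Q(x,u)-|x|^2_\Pi$ equals
\[
2(Fx)'\Pi(Gu+D\bar w)+\int\big(W-|\cdot|_\Pi^2\big)(Fx+Gu+Dw)\,P(dw)
\]
plus terms free of $x$. For each $u\in U$ this is concave and $(C+\rho K)$-Lipschitz in $x$. Both properties pass to the minimum over $u$.

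With $K=C/(1-\rho)$, the map $W\mapsto\mathcal TW-\mathcal TW(0)$ therefore sends $\mathcal W$ into itself. It is continuous by dominated convergence. By (F1) it has a fixed point, which solves \eqref{bellman} with $J=\mathcal TW(0)$.

Part (a) follows from the definition of $\mathcal W$ and (F2). Part (b) follows because $Q(x,u)-c_0|u|^2$ is convex in $u$. Finally, (a) shows that
\[
\nabla_uQ(x,u)=2Ru+G'\int\nabla W(Fx+Gu+Dw)\,P(dw)
\]
is within $C$ of $2G'\Pi Fx$. The input coordinates of a state in $\mathcal X$ are bounded, which gives (c).
\end{proof}

\subsection{Comparing two models}
For models $M=(\te,P)$ and $\tilde M=(\tilde\te,\tilde P)$, define
\[
d(M,\tilde M)=|\te-\tilde\te|+\sup_x\frac{\big|\int\nabla W_M(x+Dw)\,(P-\tilde P)(dw)\big|}{1+|x|}.
\]
This is at most $C$ by Lemma~\ref{lem:opt}(a). It involves the value function of the first model only.

\begin{lemma}\label{lem:compare}
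For all $x$ and all $u\in U$,
\[
|\nabla W_M(x)-\nabla W_{\tilde M}(x)|+\Big|\sqrt{\Gamma_M(x,u)}-\sqrt{\Gamma_{\tilde M}(x,u)}\Big|\le C\,d(M,\tilde M)\,(1+|x|).
\]
\end{lemma}
\begin{proof}
Put $\eta=d(M,\tilde M)(1+|x|)$. In this proof $O(\eta)$ denotes a random vector whose $L^2$ norm is at most $C\eta$, uniformly in $t$.

Run plant $\te$ under $\pi_M$ and plant $\tilde\te$ under $\pi_{\tilde M}$. Start both at $x$, and drive both with the same i.i.d.\ noise of law $\tilde P$. Mark the second loop with tildes, and let $\bE_t$ be conditional expectation given the noise up to time $t$. Set
\[
\lambda_t=\nabla W_M(x_t),\qquad \mu_t=\nabla_uQ_M(x_t,u_t),
\]
and define $\tilde\lambda_t,\tilde\mu_t$ from $\tilde M$ in the same way. By \eqref{state}, all these sequences are bounded in $L^2$ by $C(1+|x|)$.

The function $J_M+W_M$ lies below $Q_M(\cdot,u_t)$ and touches it at $x_t$, so their gradients agree there. Replacing $P$ by $\tilde P$ in the integrals gives
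\[
\lambda_t=2Dy_t+F'\bE_t\lambda_{t+1}+O(\eta),\qquad \mu_t=2Ru_t+G'\bE_t\lambda_{t+1}+O(\eta).
\]
The second loop satisfies these equations exactly, with $\tilde F$ and $\tilde G$. Writing $\delta$ for the difference between the loops, we have $\delta x_0=0$ and
\begin{align*}
\delta x_{t+1}&=F\delta x_t+G\delta u_t+O(\eta),\\
\delta\lambda_t&=2D\delta y_t+F'\bE_t\delta\lambda_{t+1}+O(\eta),\\
\delta\mu_t&=2R\delta u_t+G'\bE_t\delta\lambda_{t+1}+O(\eta).
\end{align*}
Solve the first recursion forward and the second backward, using \eqref{unif} and boundedness in $L^2$:
\begin{equation}\label{solved}
\delta y_t=\sum_{s\ge0}\cG_{t-s}\delta u_s+O(\eta),\qquad
\delta\lambda_t=2\sum_{j\ge0}(F')^jD\,\bE_t\delta y_{t+j}+O(\eta).
\end{equation}
Hence
\[
\delta\mu_t=2\,\bE_t\sum_{s\ge0}\Xi_{t-s}\delta u_s+O(\eta),\qquad \Xi_k=R\,1_{\{k=0\}}+\sum_j\cG_j'\cG_{j+k}.
\]
We have $\|\Xi_k\|\le C\rho^{|k|}$, and $\sum_k\Xi_kz^k=R+\cG(z)^*\cG(z)\succeq c_0I$ on the unit circle. Fix $\gamma\in(\rho,1)$ so close to $1$ that $\sum_k\|\Xi_k\|\,|\gamma^k-1|\le c_0/2$ on $\Theta$. Then every square-summable sequence $(e_t)_{t\ge0}$ satisfies
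\[
\sum_{t,s}\gamma^{t-s}e_t'\Xi_{t-s}e_s\ge\frac{c_0}2\sum_t|e_t|^2 .
\]

Adding the optimality conditions \eqref{vi} of the two loops gives $\delta u_t'\delta\mu_t\le0$ for every $t$. Multiply by $\gamma^{2t}$, sum, and take expectations. The operator $\bE_t$ disappears because $\delta u_t$ is known at time $t$. With $e_t=\gamma^t\delta u_t$ and $a^2=\bE\sum_t|e_t|^2<\infty$, we obtain $0\ge c_0a^2-C\eta a$. Thus $a\le C\eta$. Since $\gamma>\rho$, \eqref{solved} now yields
\[
|\nabla W_M(x)-\nabla W_{\tilde M}(x)|=|\delta\lambda_0|\le C\eta+C\sum_{s\ge0}\rho^s\|\delta u_s\|_2\le C\eta .
\]

Insert this bound and Lemma~\ref{lem:opt}(a) in the formula for $\nabla_uQ$. It follows that $Q_M(x,\cdot)-Q_{\tilde M}(x,\cdot)$ is $C\eta$-Lipschitz on $U$. Therefore
\[
\Gamma_M(x,u)\le\Gamma_{\tilde M}(x,u)+C\eta|u-\pi_M(x)|\le\Gamma_{\tilde M}(x,u)+C\eta\sqrt{\Gamma_M(x,u)}.
\]
So $\sqrt{\Gamma_M}\le\sqrt{\Gamma_{\tilde M}}+C\eta$. This last step is symmetric in the two models.
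\end{proof}

The gradient comparison applies, with $\eta=0$, to any two solutions of the same equation \eqref{bellman} that have Lipschitz gradients. This proves uniqueness. The lemma and \eqref{vi} also show that $\pi_M$ depends continuously on $\te$ and on the atoms of an empirical law, so SLICE is measurable.

\subsection{Bounding the cumulative regret}
\begin{proof}[Proof of Theorem~\ref{th:regret}]
Let $M\ust=(\te\ust,P\ust)$. For every algorithm, \eqref{bellman} telescopes to
\[
\bE\sum_{t<T}\cC(x_t,u_t)=TJ_{M\ust}-\bE W_{M\ust}(x_T)+\sum_{t<T}\bE\Gamma_{M\ust}(x_t,u_t).
\]
The middle term is bounded, by \eqref{state}. The last sum is nonnegative and vanishes under $\pi_{M\ust}$. Hence the optimal $T$-step cost is within $C$ of $TJ_{M\ust}$, and every algorithm satisfies
\begin{equation}\label{regid}
\Big|\cR_T(\te\ust)-\sum_{t<T}\bE\Gamma_{M\ust}(x_t,u_t)\Big|\le C .
\end{equation}
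In episode $k\ge1$, SLICE has $\Gamma_{M_{k^2}}(x_t,u_t)=0$. Lemmas \ref{lem:compare} and \ref{lem:model} give
\begin{equation}\label{step}
\bE\Gamma_{M\ust}(x_t,u_t)\le C\,\|d(M\ust,M_{k^2})\|_4^2\;\big\|1+|x_t|\big\|_4^2\le\frac C{k^2}\le\frac{4C}{t}.
\end{equation}
The step $t=0$ costs at most $C$. Summing over $t$ proves the theorem.
\end{proof}

\section{Estimation Error}\label{app:est}
\begin{proof}[Proof of Theorem~\ref{th:est}]
The first claim is Lemma~\ref{lem:lmin}. Let $S_t=\sum_{s<t}w_{s+1}\phi_s'$. By \eqref{state} and (F3), $\|S_t\|_k\le C\sqrt t$. When $\lambda_{\min}(V_t)\ge ct$,
\[
|\te_t-\te\ust|\le2|\te^{LS}_t-\te\ust|=2|S_tV_t^{-1}|\le C|S_t|/t .
\]
The complementary event has probability at most $Ce^{-ct}$, and on it the error is at most the diameter of $\Theta$.
\end{proof}

\begin{lemma}\label{lem:model}
Under SLICE, $\|d(M\ust,M_t)\|_4\le C/\sqrt t$ for $t\ge1$.
\end{lemma}
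\begin{proof}
Theorem~\ref{th:est} bounds the first term of $d$. The second vanishes if the noise law is known. Otherwise let $f=\nabla W_{M\ust}$, a fixed Lipschitz function, and put
\[
Y(x)=\frac1t\sum_{s=1}^tf(x+Dw_s)-\int f(x+Dw)\,P\ust(dw).
\]
Fix $k\ge4$ larger than the dimension of the state. By (F3), for all $x,\bar x$,
\[
\|Y(x)\|_k\le C/\sqrt t,\qquad \|Y(x)-Y(\bar x)\|_k\le C|x-\bar x|/\sqrt t .
\]
By (F4), $\bE\sup|Y|^k\le Ct^{-k/2}$ on every unit cube. Sum over the cubes of the integer lattice with the summable weights $(1+|x|)^{-k}$. This gives $\big\|\sup_x|Y(x)|/(1+|x|)\big\|_k\le C/\sqrt t$.

Let $\Delta=|\te_t-\te\ust|\,(t^{-1}\sum_{s<t}|\phi_s|^2)^{1/2}$. It bounds the root mean square difference between residuals and noise, and $\|\Delta\|_4\le C/\sqrt t$. Replacing the noise by the residuals changes $Y$ by at most $C\Delta$.

Finally, $P_t$ is replaced by a point mass only if $t^{-1}\sum_{s\le t}|w_s|^2>2n\sigma^2$ or $\Delta>(2-\sqrt2)\sqrt n\,\sigma$. By (F3) and Markov's inequality this has probability at most $C/t^2$. Since $d\le C$, the lemma follows.
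\end{proof}

\section{Lower Bound on $\lambda_{\min}(V_t)$}\label{app:lmin}
Let $N=p+q-1$. For $\bar y=(\bar y_1,\dots,\bar y_N)$, let $\mathcal E_t(\bar y)$ be the event that $|y_{t+i}-\bar y_i|\le1$ for $1\le i\le N$.

\begin{lemma}\label{lem:steer}
For each $r$ there is $c(r)>0$ such that, under any algorithm, the conditional probability of $\mathcal E_t(\bar y)$ given the past at time $t$ is at least $c(r)$ whenever $|x_t|\le r$ and $|\bar y|\le r$.
\end{lemma}
\begin{proof}
Given that the first $i-1$ conditions hold, the $i$th asks $w_{t+i}$ to fall in a unit ball whose center is already determined and bounded in terms of $r$. Every such ball contains one of finitely many fixed balls of radius $1/2$. Each of those has positive probability.
\end{proof}

For $\te\in\Theta$ consider the linear map
\[
\mathcal S_\te\bar y=\Big(\sum_{i<p}L_i\bar y_{N-j-i}\Big)_{j=0}^{q-1}.
\]
If $(\alpha_j)$ is orthogonal to its range, then $(\sum_j\alpha_jz^j)'L_\te(z)\equiv0$, and condition (iii) forces $\alpha=0$. So $\mathcal S_\te$ is onto. By compactness it has a right inverse that is bounded uniformly on $\Theta$.

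\begin{lemma}\label{lem:small}
Let $U$ contain the ball of radius $r_0$ around $0$. For each $r$ there is $c_1>0$ with the following property. Suppose that $|x_t|\le r$, and that $\pi_M$ is applied at times $t,\dots,t+N$ for a model $M$ chosen by time $t$. Then for every unit vector $\xi$, the conditional probability that $\xi'\phi_{t+N}\ge r_0/4$ is at least $c_1$.
\end{lemma}
\begin{proof}
Shift time so that $t=0$, let $M=(\te,P)$, and write
\[
\xi'\phi_N=\sum_{i<p}\beta_i'y_{N-i}+\sum_{j<q}\alpha_j'u_{N-j}.
\]
For $s>0$ choose $\bar y$ with $\mathcal S_\te\bar y=-s\alpha$ and $|\bar y|\le Cs$. On $\mathcal E_0(\bar y)$, Lemma~\ref{lem:opt}(c) gives $|\nabla_uQ_M(x_{N-j},u_{N-j})+2s\alpha_j|\le C$, with $C$ independent of $s$. For $\alpha_j\ne0$, use $u=r_0\alpha_j/|\alpha_j|$ in \eqref{vi} to get
\[
\alpha_j'u_{N-j}\ge r_0|\alpha_j|-C/s .
\]
Fix $s$ so that the sum over $j$ is at least $r_0|\alpha|-r_0/4$. On this event $|(y_1,\dots,y_N)|\le C_2$ for a constant $C_2$.

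Let $\beta_*=\min\{1/4,r_0/(4C_2)\}$. If $|\beta|\le\beta_*$, then $|\alpha|\ge3/4$, and $\xi'\phi_N\ge r_0/4$ on $\mathcal E_0(\bar y)$. If $|\beta|>\beta_*$, take instead $\bar y_{N-i}=s_1\beta_i$ for $i<p$, with the other blocks zero. Inputs are bounded, so $\xi'\phi_N\ge s_1\beta_*^2-C\ge r_0/4$ on $\mathcal E_0(\bar y)$ for a large constant $s_1$. In both cases Lemma~\ref{lem:steer} applies.
\end{proof}

\begin{lemma}\label{lem:lmin}
Under SLICE, $\bP(\lambda_{\min}(V_t)<ct)\le Ce^{-ct}$.
\end{lemma}
\begin{proof}
It suffices to treat large $t$. By \eqref{state}, $\operatorname{tr}V_t\le C(t+\sum_{s\le t}|w_s|^2)$. Since $|w_s|^2$ has an exponential moment, there is $C_3$ such that $\mathcal B=\{\operatorname{tr}V_t\le C_3t\}$ has probability at least $1-e^{-ct}$.

At most $\sqrt t+1$ episodes begin before time $t$. So $[0,t)$ contains $b\ge t/(2N+2)$ disjoint blocks of $N+1$ consecutive times, each inside one episode. Let $r^2=4C_3(N+1)$, and call a block good if it starts with $|x|\le r$. On $\mathcal B$, at least $b/2$ blocks are good.

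Fix a unit vector $\xi$. By Lemma~\ref{lem:small}, a good block ends with $\xi'\phi\ge r_0/4$ with conditional probability at least $c_1$. By the Azuma--Hoeffding inequality, outside an event of probability $e^{-ct}$, the number of blocks that end in this way is at least $c_1\#\{\text{good blocks}\}-c_1b/4$. On $\mathcal B$ this gives $\xi'V_t\xi\ge c_2t$, with $c_2>0$ independent of $\xi$.

Take a union bound over a net of the unit sphere with mesh $c_2/(4C_3)$. Its size does not depend on $t$. On $\mathcal B$, moving $\xi$ to the nearest point of the net changes $\xi'V_t\xi$ by at most $c_2t/2$.
\end{proof}

\section{Gaussian Noise Case}\label{app:gauss}
We work under the hypotheses of Theorem~\ref{th:law}. Fix $\te\in\Theta$, on which constants may now depend. Write $\pi=\pi_\te$. Expectations are under plant $\te$ unless marked otherwise. Let
\[
\cK_hf(x,u)=\bE f(F_{\te+h}x+G_{\te+h}u+Dw),\qquad \cK f(x)=\cK_0f(x,\pi(x)).
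\]
Thus $\cK$ is the transition kernel of the optimal closed loop on $\mathcal X$.

\subsection{Ergodicity}
\begin{lemma}\label{lem:erg}
The kernel $\cK$ has a unique invariant law $\nu$, and $\Sigma_\te\succ0$. If $f$ is measurable and $|f|\le(1+|x|)^k$, then
\begin{equation}\label{poisson}
\hat f-\cK\hat f=f-\nu(f)
\end{equation}
has exactly one solution of polynomial growth with $\hat f(0)=0$. It satisfies $|\hat f|\le C_k(1+|x|)^k$, and it is continuous if $f$ is.
\end{lemma}
\begin{proof}
We may assume $k\ge1$. Since $|x_{t+1}|_*\le\rho|x_t|_*+C(1+|w_{t+1}|)$, the function $|x|_*^k$ satisfies the drift condition of (F5) for $\cK^N$.

Choose a vertex $v$ of $U$ and a vector $a$ such that $v$ is the only minimizer of $a'u$ on $U$. As $U$ is a polytope, this remains true for all vectors near $a$. Choose $\bar y$ with $\mathcal S_\te\bar y=(sa,\dots,sa)$. If $s$ is large, Lemma~\ref{lem:opt}(c) and \eqref{vi} give $u_p=\dots=u_N=v$ on $\mathcal E_0(\bar y)$, for every $x_0\in\mathcal X$. On this event $x_N$ consists of the last $p$ outputs and $q-1$ copies of $v$. There, the joint density of $y_1,\dots,y_N$ is bounded below, uniformly for $x_0$ in a bounded set. This is the minorization condition of (F5).

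Hence $|\cK^tf-\nu(f)|\le C\varrho^t(1+|x|)^k$ for some $\varrho<1$. The series $\sum_t(\cK^tf-\nu(f))$ converges locally uniformly and solves \eqref{poisson}. Its terms are continuous if $f$ is, because $\pi$ is continuous. Subtract its value at $0$. The difference of two solutions is $\cK$-invariant, hence constant. Finally, Lemma~\ref{lem:small} applied to the stationary chain gives $\Sigma_\te\succ0$.
\end{proof}

Call a sequence of time intervals $I_j$ \emph{nearly optimal} for an algorithm if $|I_j|\to\infty$ and $|I_j|^{-1}\sum_{t\in I_j}\bE\Gamma_\te(x_t,u_t)\to0$.

\begin{lemma}\label{lem:avg}
Let $I_j$ be nearly optimal, and let $f(x,u)$ be continuous with polynomial growth. Then $|I_j|^{-1}\sum_{t\in I_j}f(x_t,u_t)$ converges in $L^1$ to $\bar f=\int f(x,\pi(x))\,d\nu$. Moreover, if $\cR_T(\te)=o(T)$, then $V_t/t\to\Sigma_\te$ in probability and $\sqrt t\,(\te^{LS}_t-\te)\Rightarrow Z$.
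\end{lemma}
\begin{proof}
Let $\hat f$ solve \eqref{poisson} for $f(x,\pi(x))$, and write
\[
f(x,u)-\bar f=\hat f(x)-\cK_0\hat f(x,u)+e(x,u).
\]
The function $e$ is continuous, is at most $C(1+|x|)^k$ in absolute value for some $k$, and vanishes when $u=\pi(x)$. By compactness and \eqref{vi}, for each $\eps>0$,
\[
|e(x,u)|\le\eps(1+|x|)^{k+1}+C_\eps\Gamma_\te(x,u).
\]
The sum of $\hat f-\cK_0\hat f$ over $I_j$ is a martingale plus two boundary terms, so its $L^2$ norm is at most $C|I_j|^{1/2}$. This proves the first claim. For the second, use \eqref{regid}, the intervals $[0,t)$ and the entries of $\phi\phi'$. Then apply (F6) to $\sum_{s<t}w_{s+1}\phi_s'$.
\end{proof}

\subsection{The excess cost is quadratic on average}
We first show that $\te\mapsto J_\te$ is locally semiconcave in the interior of $\Theta$. For a known plant, observing the outputs is equivalent to observing the noise. So the optimal $T$-step cost is an infimum over $U$-valued inputs adapted to the noise and the seed. This class does not depend on $\te$.

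For a fixed input process in this class, $x_t$ and its first two derivatives in $\te$ are bounded in $L^2$, by \eqref{unif}. Hence the Hessian of $T^{-1}\bE\sum_{t<T}\cC(x_t,u_t)$ is bounded uniformly in $T$ and in the input. Take the infimum and let $T\to\infty$. It follows that $J_\te-C|\te|^2$ is concave on every ball in $\Theta$.

Call an interior point \emph{regular} if $J$ has a second-order Taylor expansion there. By (F2), almost every interior point is regular. From now on $\te$ is regular.

In the next lemma and its proof, $O(|h|^i)$ and $o(|h|^i)$ denote functions of $(x,u)\in\mathcal X\times U$ bounded by such a quantity times a fixed power of $1+|x|$.

\begin{lemma}\label{lem:expand}
As $h\to0$,
\begin{equation}\label{expand}
\Gamma_{\te+h}(x,u)=\Gamma_\te(x,u)+b_h(x,u)+S_h(x,u)+\cK_0r_h(x,u)-r_h(x)+o(|h|^2).
\end{equation}
Here $b_h$ is linear in $h$ and $S_h$ is a quadratic form in $h$, both with continuous coefficients of polynomial growth, and $r_h=O(|h|^2)$. Moreover, \eqref{Hdef} holds with $\cH_\te(h)=\int S_h(x,\pi(x))\,d\nu$.
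\end{lemma}
\begin{proof}
Changing $\te$ to $\te+h$ shifts the mean of the Gaussian noise by $h\phi$, where $\phi$ is the regressor formed from $(x,u)$. Differentiate the Gaussian density. For measurable $f$ with $|f|\le(1+|x|)^k$ and for $|h|\le1$, the $i$th derivative of $\cK_hf$ in $h$ is then at most $C_{i,k}(1+|x|)^{k+i}$. Let $\cK_h^{(1)}f$ and $\cK_h^{(2)}f$ be the linear and quadratic Taylor terms at $h=0$. They are continuous in $(x,u)$ if $f$ is continuous.

By definition,
\begin{equation}\label{gapeq}
\Gamma_{\te+h}=\cC+\cK_hW_{\te+h}-W_{\te+h}-J_{\te+h}.
\end{equation}
Lemma~\ref{lem:compare} gives $W_{\te+h}-W_\te=O(|h|)$ and $\Gamma_{\te+h}(x,\pi(x))=O(|h|^2)$. Evaluate \eqref{gapeq} at $u=\pi(x)$ and subtract the case $h=0$:
\[
(I-\cK)(W_{\te+h}-W_\te)+J_{\te+h}-J_\te=\cK_h^{(1)}W_\te(x,\pi(x))+O(|h|^2).
\]
Integration against $\nu$ shows that $J_{\te+h}-J_\te$ is the mean of the right side. So this is an equation of the form \eqref{poisson}. Let $W_h^{(1)}$ be the solution of \eqref{poisson} for $f=\cK_h^{(1)}W_\te(\cdot,\pi(\cdot))$. It is linear in $h$ and continuous in $x$. By Lemma~\ref{lem:erg},
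\[
r_h:=W_{\te+h}-W_\te-W_h^{(1)}=O(|h|^2).
\]
Substitute this in \eqref{gapeq}, and expand $\cK_h$ and $J_{\te+h}$. We obtain \eqref{expand} with
\[
S_h=\cK_h^{(2)}W_\te+\cK_h^{(1)}W_h^{(1)}-\tfrac12\nabla^2J_\te[h,h].
\]

Now integrate \eqref{expand} at $u=\pi(x)$ against $\nu$. The terms in $r_h$ cancel and $\Gamma_\te$ vanishes. The left side is $O(|h|^2)$, so the linear term integrates to zero. This is \eqref{Hdef}, and $\cH_\te\ge0$ because $\Gamma_{\te+h}\ge0$.
\end{proof}

For intervals $I_j$ and numbers $\tau_j\to\infty$, define the rescaled loss
\[
\cL_j(g)=\frac{\tau_j}{|I_j|}\sum_{t\in I_j}\Gamma_{\te+g/\sqrt{\tau_j}}(x_t,u_t)\ \ge0 .
\]

\begin{lemma}\label{lem:quad}
Let $I_j$ be nearly optimal.
\begin{enumerate}
\item[(a)] $\sqrt{\cL_j}$ is $\Lambda_j$-Lipschitz, where $\Lambda_j$ has bounded moments of every order and converges in probability to a constant.
\item[(b)] There are random affine functions $\mathcal A_j$ such that $e_j=\cL_j-\mathcal A_j-\cH_\te$ satisfies $\sup_g\bE|e_j(g)|\to0$ for each $r$. The supremum is over all random $g$ with $|g|\le r$ that are known at the start of $I_j$.
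\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:compare} and Minkowski's inequality, we may take $\Lambda_j^2=C|I_j|^{-1}\sum_{I_j}(1+|x_t|)^2$. Then (a) follows from \eqref{state} and Lemma~\ref{lem:avg}.

For (b), use \eqref{expand} with $h=g/\sqrt{\tau_j}$. The first two terms give $\mathcal A_j$. The average of $S_g$ tends to $\cH_\te(g)$, by Lemma~\ref{lem:avg} applied to its coefficients. The terms in $r_h$ sum to a martingale plus two boundary terms. Since $\tau_jr_h$ is bounded by a fixed polynomial, they contribute $O(|I_j|^{-1/2})$ in $L^2$. The remainder contributes $o(1)$ in $L^1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:law}(a)}
Let $I_j$ be episode $j$ of SLICE and let $\tau_j=j^2$. These intervals are nearly optimal by \eqref{step}. Put $\hat g=\sqrt{\tau_j}(\te_{\tau_j}-\te)$. Since $\te$ is interior, Lemma~\ref{lem:avg} gives $\hat g\Rightarrow Z$. By the definition of SLICE, $\cL_j(\hat g)=0$.

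Fix $\delta\in(0,1)$. The variables $\hat g$ are tight and known at the start of $I_j$. Apply Lemma~\ref{lem:quad}(b) at the points $0$, $(1-\delta)\hat g$ and $\hat g$. The affine part cancels in the combination
\[
\delta\cL_j(0)+(1-\delta)\cL_j(\hat g)-\cL_j((1-\delta)\hat g)=\delta(1-\delta)\cH_\te(\hat g)+o_P(1).
\]
By Lemma~\ref{lem:quad}(a), $0\le\cL_j((1-\delta)\hat g)\le\delta^2\Lambda_j^2|\hat g|^2$. Divide by $\delta$, let $j\to\infty$, and then let $\delta\to0$. This shows that $\cL_j(0)-\cH_\te(\hat g)\to0$ in probability.

Also $\cL_j(0)\le\Lambda_j^2|\hat g|^2$, which is bounded in $L^2$ by Theorem~\ref{th:est}. Hence $\bE\cL_j(0)\to\kappa(\te)$. By \eqref{regid},
\[
\cR_T(\te)=\sum_{1\le j\le\sqrt T}\frac{2j+1}{j^2}\,\bE\cL_j(0)+O(1)=(\kappa(\te)+o(1))\log T .\qquad\square
\]

\subsection{Proof of Theorem~\ref{th:law}(b)}
Fix an algorithm. The function $\kappa$ is measurable, since $\Sigma_\te$ and $\cH_\te$ are pointwise limits of measurable functions of $\te$. Suppose that (b) fails. Then there are a set $E$ of regular points of positive measure, a number $\delta_0>0$ and a time $T_0$ such that $\kappa$ is bounded on $E$ and
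\begin{equation}\label{contra}
\cR_T(\te)\le(\kappa(\te)-\delta_0)\log T\qquad(\te\in E,\ T\ge T_0).
\end{equation}
Fix $\eps>0$. Let $\tau_j=\lceil(1+\eps)^j\rceil$ and $I_j=[\tau_{j-1},\tau_j)$, for large $j$. These intervals are nearly optimal at each $\te\in E$. Define
\[
\ell_j(\vartheta)=\frac{\tau_j}{|I_j|}\sum_{t\in I_j}\bE_\vartheta\Gamma_\vartheta(x_t,u_t)\quad(\vartheta\in\Theta),
\]
and set $\ell_j=0$ outside $\Theta$. Let $\mathbb B_r$ be the ball of radius $r$ around $0$ in parameter space.

\medskip\noindent\emph{Step 1: the likelihood ratio.}
Fix $\te\in E$ and put $\hat g=\sqrt{\tau_j}(\te^{LS}_{\tau_j}-\te)$. Let $\varphi$ be the density of $Z$. When $V_{\tau_j}$ is invertible, let $\varphi_j$ be the same density with $V_{\tau_j}/\tau_j$ in place of $\Sigma_\te$. Completing the square, the likelihood ratio of plant $\te+g/\sqrt{\tau_j}$ to plant $\te$ for the data up to time $\tau_j$ is
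\[
\varphi_j(g-\hat g)/\varphi_j(\hat g).
\]
By Lemma~\ref{lem:avg}, $\hat g\Rightarrow Z$, and $\varphi_j/\varphi\to1$ locally uniformly in probability.

\medskip\noindent\emph{Step 2: the loss around $\hat g$.}
Fix radii $0<a<b$ and $\delta>0$. Let $\kappa_a=\int_{\mathbb B_a}\varphi\,\cH_\te$. We claim that if $K$ is large, then with probability tending to one, $|\hat g|\le b-a$ implies
\begin{equation}\label{local}
\int_{\mathbb B_a}\varphi(v)\min\{K,\cL_j(\hat g+v)\}\,dv\ge\kappa_a-\delta .
\end{equation}
If $\cL_j>K$ somewhere on $\hat g+\mathbb B_a$, then $\sqrt{\cL_j}\ge\sqrt K-2a\Lambda_j$ on that whole ball. In this case \eqref{local} holds for large $K$, because $\Lambda_j$ converges in probability to a constant.

Otherwise the minimum with $K$ can be dropped. Let $\chi\ge0$ be constant on a small ball $\mathbb B_r\subset\mathbb B_a$ and zero elsewhere, with $\int\chi=\int_{\mathbb B_a}\varphi$. Choose $r$ so that $\int\chi\,\cH_\te\le\delta/2$. The bounded function $\varphi1_{\mathbb B_a}-\chi$ is even and has integral zero, so it annihilates affine functions. Also, $\cH_\te(\hat g+v)-\cH_\te(v)$ is affine in $v$. Since $\cL_j\ge0$, the left side of \eqref{local} is at least
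\[
\int(\varphi1_{\mathbb B_a}-\chi)(v)\,\cL_j(\hat g+v)\,dv\ \ge\ \kappa_a-\frac\delta2-C_r\int_{\mathbb B_b}|e_j(g)|\,dg .
\]
The last integral tends to zero in $L^1$ by Lemma~\ref{lem:quad}(b). This proves the claim.

\medskip\noindent\emph{Step 3: a local lower bound.}
Since $\ell_j(\te+g/\sqrt{\tau_j})$ is the mean of $\cL_j(g)$ under plant $\te+g/\sqrt{\tau_j}$, Step 1 gives
\[
\int_{\mathbb B_b}\min\{K,\ell_j(\te+g/\sqrt{\tau_j})\}\,dg
\ge\bE\left[\frac{1\{V_{\tau_j}\succ0,\ |\hat g|\le b-a\}}{\varphi_j(\hat g)}\int_{\mathbb B_a}\varphi_j(v)\min\{K,\cL_j(\hat g+v)\}\,dv\right].
\]
Note that $\bE[1\{|Z|\le b-a\}/\varphi(Z)]=\operatorname{vol}\mathbb B_{b-a}$. By Steps 1 and 2, the lower limit of the right side is at least $(\kappa_a-\delta)\operatorname{vol}\mathbb B_{b-a}$. Define
\[
\Phi_{b,K}(\te)=\liminf_j\frac1{\operatorname{vol}\mathbb B_b}\int_{\mathbb B_b}\min\{K,\ell_j(\te+g/\sqrt{\tau_j})\}\,dg .
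\]
Since $a$ and $\delta$ are arbitrary, $\liminf_{b\to\infty}\lim_{K\to\infty}\Phi_{b,K}(\te)\ge\kappa(\te)$ for every $\te\in E$.

\medskip\noindent\emph{Step 4: integration over $E$.}
For fixed $b,K$ and $|g|\le b$,
\[
\int_E\min\{K,\ell_j(\te+g/\sqrt{\tau_j})\}\,d\te\le\int_E\ell_j+K\operatorname{vol}\big((E+g/\sqrt{\tau_j})\setminus E\big).
\]
The last term tends to zero uniformly in $g$, by continuity of translation in $L^1$. Average over $g$. Fatou's lemma gives $\liminf_j\int_E\ell_j\ge\int_E\Phi_{b,K}$. Letting $K\to\infty$ and then $b\to\infty$, we obtain $\liminf_j\int_E\ell_j\ge\int_E\kappa$.

Now $|I_j|/\tau_j\to\eps/(1+\eps)$, and $[0,T)$ contains $(1+o(1))\log T/\log(1+\eps)$ of the intervals. By \eqref{regid},
\[
\liminf_{T\to\infty}\int_E\frac{\cR_T(\te)}{\log T}\,d\te\ \ge\ \frac{\eps}{(1+\eps)\log(1+\eps)}\int_E\kappa .
\]
Letting $\eps\to0$ contradicts \eqref{contra}. \hfill$\square$

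\section{Useful Results}\label{app:useful}
\begin{enumerate}
\item[(F1)] \emph{Schauder--Tychonoff.} A continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.

\item[(F2)] \emph{Semiconcave functions} \cite{CS}. If $f$ is convex on $\bR^d$ and $f-K|x|^2$ is concave, then $f$ is differentiable and $\nabla f$ is $2K$-Lipschitz. A concave function on an open ball has a second-order Taylor expansion at almost every point (Alexandrov).

\item[(F3)] \emph{Burkholder} \cite{HH}. For $k\ge2$ and martingale differences $X_s$ in a Euclidean space, $\|\sum_{s\le t}X_s\|_k\le C_k\sqrt t\,\max_s\|X_s\|_k$.

\item[(F4)] \emph{Kolmogorov.} Let $Y$ be a continuous random field on a unit cube of $\bR^d$, and let $k>d$. If $\|Y(x)\|_k\le a$ and $\|Y(x)-Y(\bar x)\|_k\le a|x-\bar x|$ for all $x,\bar x$, then $\|\sup|Y|\|_k\le C_{k,d}\,a$.

\item[(F5)] \emph{Harris} \cite{HM}. Let a Markov kernel $\mathcal P$ satisfy $\mathcal P\Psi\le\gamma\Psi+C$, with $\Psi\ge0$ and $\gamma<1$. Suppose that on each sublevel set of $\Psi$, the measures $\mathcal P(x,\cdot)$ dominate a common nonzero measure. Then there is a unique invariant law $\nu$, and there are $C'$ and $\varrho<1$ such that $|\mathcal P^tf-\nu(f)|\le C'\varrho^t(1+\Psi)$ whenever $|f|\le1+\Psi$.

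\item[(F6)] \emph{Martingale central limit theorem} \cite{HH}. Let $X_s$ be vector martingale differences with bounded fourth moments. If the average of their conditional covariances converges in probability to a constant matrix $S$, then $t^{-1/2}\sum_{s\le t}X_s\Rightarrow N(0,S)$.
\end{enumerate}

\end{document}
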